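\documentclass[11pt,a4paper]{scrartcl}
\usepackage[round]{natbib}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\Id}{\mathrm{I}}
\newcommand{\pmean}{\widehat\theta}
\newcommand{\Can}{C_{\alpha,n}}

\begin{document}
\title{Connectedness of extended Ville confidence sequences for a Gaussian mean}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The extended Ville inequality turns a prior into a confidence sequence by comparing a mixture likelihood ratio with a threshold that depends on the tested value.
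For a Gaussian mean with known variance, Cortinovis, Kilian and Caron showed that log-concave priors give convex regions, and asked which priors give intervals.
We answer this question with a necessary and sufficient inequality on the marginal density.
In any dimension, we show that the region at sample size $n$ is star-shaped if the posterior covariance after one observation never exceeds $n+1$ times the sampling covariance. No larger constant guarantees connectedness, at any confidence level.
For convexity at all levels in two or more dimensions, the best constant is $1$.
Symmetric unimodal priors can give arbitrarily many components.
At a fixed level, under a scalar prior with tails $|\theta|^{-\beta}$, $\beta>1$, and scale $\tau\to0$, the first sample size at which the region is an interval for all data is asymptotic to $(\beta-1)\log(1/\tau)/\log\log(1/\tau)$.
This covers the horseshoe and Student-$t$ priors. For small $\tau$, reporting only the component that contains the posterior mean violates the nominal coverage.
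\end{abstract}

\section{Introduction}

A confidence sequence (CS) covers an unknown parameter at all sample sizes at once, with a prescribed probability.
The method of mixtures builds a CS by averaging likelihood ratios over a prior and rejecting a parameter value when the average is large \citep{Robbins1970,Lai1976}.
Under Ville's inequality \citep{Ville1939}, the rejection threshold is $1/\alpha$ for every tested value.
The extended Ville inequality, which \citet{Robbins1970} used for mixtures and \citet{Wang2023} developed in general, gives a smaller threshold that varies with the tested value.
The result is called an extended Ville confidence sequence (eVCS).

\citet{CKC2025} showed that the varying threshold makes informative priors safe to use for a Gaussian mean.
Under a prior with polynomial or exponential tails, the eVCS stays bounded however strongly the data contradict the prior.
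The same variation can, however, split a region into pieces.
They proved that regions are convex when the marginal density of one observation is log-concave, and displayed a disconnected region under a bimodal prior.
Log-concavity excludes every proper prior with polynomial tails, and these are the priors for which their regions revert to the non-informative ones under conflict.
All the symmetric unimodal priors in their experiments gave intervals.
They left two problems open \citep[Section~7]{CKC2025}:
\begin{itemize}
\item \textbf{Characterisation.} Which priors give an eVCS made of intervals?
\item \textbf{Beyond log-concavity.} Can the sufficient condition be weakened?
\end{itemize}

We solve both problems for independent observations
\begin{equation}\label{eq:model}
Y_i\sim\mathcal N(\theta_*,\Id),\qquad i\ge1,\qquad \theta_*\in\bbR^d,
\end{equation}
and construct examples that show how far the condition can be weakened.
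Any known nonsingular covariance reduces to \eqref{eq:model} by a linear change of variables.

Let $m$ be the marginal density of $Y_1$.
For $d=1$, Theorem~\ref{thm:scalar} states that the regions are intervals, for all levels, sample sizes and data, if and only if
\begin{equation}\label{eq:star}
\left|\frac{m(u)-m(l)}{\int_l^u m(s)\,ds}-\frac{\log m(u)-\log m(l)}{u-l}\right|\le\frac{u-l}{2}
\qquad\text{for all } l<u.
\end{equation}
Next, let $V(s)$ be the posterior covariance given $Y_1=s$.
Log-concavity of $m$ is the condition $V\preceq\Id$.
We show that $V\preceq(n+1)\Id$ already makes the region at sample size $n$ star-shaped about the posterior mean (Theorem~\ref{thm:variance}).
The constant $n+1$ is the best possible for connectedness, in every dimension, at every sample size and at every level (Theorem~\ref{thm:sharp}).
Thus, for $d=1$, the constant in the condition of \citet{CKC2025} can be raised from $1$ to $2$ and no further.
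For $d\ge2$ it cannot be raised at all if convexity is required at every level (Theorem~\ref{thm:convex}).

The constant $2$ proves the interval property for the unit-scale horseshoe and Student-$t_5$ priors in their simulations.
The property fails at small scales.
Under any scalar prior with tails $|\theta|^{-\beta}$, $\beta>1$, and scale $\tau\to0$, disconnected regions at a fixed level occur up to sample size
\begin{equation*}
(\beta-1+o(1))\,\frac{\log(1/\tau)}{\log\log(1/\tau)}
\end{equation*}
and never afterwards (Theorem~\ref{thm:time}).
For small $\tau$, the extra components cannot be dropped without violating the coverage guarantee (Proposition~\ref{prop:prune}).
Within the class of symmetric unimodal priors, the number of components is unbounded (Theorem~\ref{thm:shapes}).

Related questions have been studied for the fixed-sample regions of \citet{Pratt1963}, which threshold the same likelihood ratio.
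Under a Gaussian prior, \citet{YuHoff2018} proved that these regions are intervals by showing that a spending function is monotone; see also \citet{HoffYu2019}.
In several dimensions, \citet{Brown1995} found non-convex regions, and \citet{Tseng1997} gave sufficient conditions for the connectedness of a pseudo-empirical-Bayes version.
We use an observation of \citet[Theorem~3.1]{CC2024}: when the tested value equals the posterior mean, the observed data minimise the likelihood ratio.
For eVCSs, we know of no condition in the literature weaker than that of \citet[Theorem~2.11]{CKC2025}.

Section~\ref{sec:criterion} recalls the construction and gives the exact criteria.
Section~\ref{sec:variance} contains the sharp conditions on the posterior covariance, and Section~\ref{sec:unimodal} treats polynomial tails and symmetric unimodal priors.
Section~\ref{sec:discussion} discusses the scope of the results.
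The longer proofs and two standard tools are in the Appendix.

\paragraph{Notations.}
We write $Z$ for a standard normal vector, $\phi$ for its density, and $\Phi$ for its distribution function when $d=1$.
The Euclidean norm is $|\cdot|$, and $x_+=\max(x,0)$.
The relation $V\preceq v\Id$ means that $v\Id-V(s)$ is positive semidefinite for every $s$.
A set is star-shaped about a point if it contains the segment from that point to each of its elements.
Sets converge in the Hausdorff distance.
We write $a\lesssim b$ if $a/b$ is bounded above, $a\asymp b$ if $a\lesssim b\lesssim a$, and $a\sim b$ if $a/b\to1$.

\section{Mixture construction and exact criteria}
\label{sec:criterion}

Section~\ref{sec:background} recalls the construction and its basic properties.
Section~\ref{sec:exact} characterises the priors that give star-shaped regions, and then those that give intervals.

\subsection{Extended Ville confidence sequences}
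\label{sec:background}

The following assumption is in force throughout.

\begin{assumption}
The prior $\Pi$ is a $\sigma$-finite measure on $\bbR^d$ whose support has at least two points, and $m(s)=\int\phi(s-\vartheta)\,\Pi(d\vartheta)$ is finite for every $s$.
\end{assumption}

Let $y$ denote the observed mean of the first $n$ observations.
Its marginal density and the mixture likelihood ratio are
\begin{equation*}
m_n(y)=\int n^{d/2}\phi\bigl(\sqrt n(y-\vartheta)\bigr)\,\Pi(d\vartheta),
\qquad
L_n(y,\theta)=\frac{m_n(y)}{n^{d/2}\phi(\sqrt n(y-\theta))}.
\end{equation*}
The calibration function is
\begin{equation}\label{eq:g}
g_\theta(c)=\bbE\min\left\{1,\frac{L_1(\theta+Z,\theta)}{c}\right\}
=\int\min\left\{\phi(s-\theta),\frac{m(s)}{c}\right\}ds .
\end{equation}
It decreases continuously from $1$ to $0$ on $(0,\infty)$, strictly where it is below $1$.

\begin{definition}[{eVCS; \citealp[Definition~2.8]{CKC2025}}]
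For $\alpha\in(0,1)$, let $c(\theta)$ solve $g_\theta(c(\theta))=\alpha$, and put $\psi=\log c$.
The eVCS consists of the regions
\begin{equation*}
\Can(y)=\{\theta: L_n(y,\theta)\le c(\theta)\}=\{\theta: g_\theta(L_n(y,\theta))\ge\alpha\},\qquad n\ge1 .
\end{equation*}
\end{definition}

These regions cover $\theta_*$ simultaneously with probability at least $1-\alpha$ \citep[Theorem~4.1]{Wang2023}.
They are unchanged when $\Pi$ is multiplied by a constant, so finite priors need not be normalised.

It is convenient to write
\begin{equation*}
\log L_n(y,\theta)=K_{n,\theta}\bigl(n(y-\theta)\bigr),
\qquad
K_{n,\theta}(S)=\log\int e^{\langle S,\vartheta-\theta\rangle-n|\vartheta-\theta|^2/2}\,\Pi(d\vartheta).
\end{equation*}
The function $K_{n,\theta}$ is a finite log-Laplace transform.
It is therefore real-analytic and convex.
It is not constant, it is strictly convex when $d=1$, and it is nonincreasing in $n$.
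Let $\pmean_n(y)$ be the posterior mean after $n$ observations, and recall that $V(s)$ is the posterior covariance after one.
Differentiation gives
\begin{equation}\label{eq:tweedie}
\nabla K_{n,\theta}\bigl(n(y-\theta)\bigr)=\pmean_n(y)-\theta,
\qquad
\nabla^2\log m(s)=V(s)-\Id .
\end{equation}
At $\theta=\pmean=\pmean_n(y)$ the gradient in \eqref{eq:tweedie} vanishes. Hence
\begin{equation}\label{eq:focal}
\log L_n(y,\pmean)=\min K_{n,\pmean}\le K_{1,\pmean}(z)=\log L_1(\pmean+z,\pmean)
\qquad\text{for all } z .
\end{equation}
It follows that $\pmean_n(y)\in\Can(y)$, which for $d=1$ is Proposition~5.1 of \citet{CKC2025}.
A scalar region is thus an interval exactly when it is star-shaped about $\pmean_n(y)$.

Finally, let $A(\theta)=\{s:L_1(s,\theta)\le c(\theta)\}$ be the acceptance set for the first observation, and let $M(\theta)=\int_{A(\theta)}m$.
The set $A(\theta)$ is closed and convex, and \eqref{eq:g} gives
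\begin{equation}\label{eq:budget}
\alpha=\Pr\{\theta+Z\notin A(\theta)\}+M(\theta)/c(\theta).
\end{equation}

\begin{lemma}\label{lem:grad}
The function $\psi$ is continuously differentiable, with
\begin{equation*}
\nabla\psi(\theta)=-\frac{c(\theta)}{M(\theta)}\int_{A(\theta)}(s-\theta)\phi(s-\theta)\,ds .
\end{equation*}
If $d=1$ and $A(\theta)=[l,u]$ is bounded, then $\psi'(\theta)=\{m(u)-m(l)\}/M(\theta)$.
\end{lemma}

\subsection{Characterisation of star-shaped regions and intervals}
\label{sec:exact}

The first result reduces the shape of all the regions to one membership test for each parameter value.

\begin{theorem}[Exact criterion]\label{thm:criterion}
Fix $d\ge1$, $\alpha\in(0,1)$ and $n\ge1$. The following are equivalent:
\begin{itemize}
\item[(i)] for every $y$, the region $\Can(y)$ is star-shaped about $\pmean_n(y)$;
\item[(ii)] for every $\theta$, we have $\theta\in\Can(\theta-\nabla\psi(\theta)/n)$.
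\end{itemize}
If they hold at sample size $n$, they hold at every larger sample size.
\end{theorem}

\begin{proof}
Given $\theta$, write $K=K_{n,\theta}$ and $S_0=-\nabla\psi(\theta)$.
Condition (ii) says that $K(S_0)\le\psi(\theta)$ for all $\theta$.
The last claim follows because $K$ is nonincreasing in $n$ and $\psi$ does not depend on $n$.

Given $y$, write $\pmean=\pmean_n(y)$ and $f(\theta)=\log L_n(y,\theta)-\psi(\theta)$, so that $\Can(y)=\{f\le0\}$.
With $S=n(y-\theta)$, we have $\nabla f(\theta)=S_0-S$. By \eqref{eq:tweedie},
\begin{equation}\label{eq:key}
\langle\nabla f(\theta),\pmean-\theta\rangle=\langle S_0-S,\nabla K(S)\rangle .
\end{equation}

Assume (ii).
By convexity, the right side of \eqref{eq:key} is at most $K(S_0)-K(S)\le-f(\theta)$.
Hence $F(t)=f(\pmean+t(\theta-\pmean))$ satisfies $tF'(t)\ge F(t)$, and $F(t)/t$ is nondecreasing for $t>0$.
If $F(1)\le0$, then $F\le0$ on $[0,1]$. This proves (i).

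Suppose that (ii) fails at $\theta$, and let $S$ be the projection of $S_0$ onto $\{K\le\psi(\theta)\}$.
Since $\alpha<1$, we have $\inf K\le\inf K_{1,\theta}<\psi(\theta)$.
The multiplier rule therefore applies, and gives $K(S)=\psi(\theta)$ and $S_0-S=\lambda\nabla K(S)$ for some $\lambda>0$.
Take $y=\theta+S/n$.
Then $f(\theta)=0$, and \eqref{eq:key} equals $|S_0-S|^2/\lambda>0$.
Thus $\theta\in\Can(y)$, but the segment from $\theta$ to $\pmean$ leaves $\Can(y)$.
\end{proof}

We denote by $N_\alpha(\Pi)\in\{1,2,\dots,\infty\}$ the first sample size at which (i) holds.
When $d=1$, some region is disconnected at each $n<N_\alpha(\Pi)$, and all regions are intervals at each $n\ge N_\alpha(\Pi)$.

If intervals are required at all levels, the calibration function drops out of the criterion.

\begin{theorem}[Priors that give intervals]\label{thm:scalar}
Let $d=1$. The region $\Can(y)$ is an interval for all $\alpha\in(0,1)$, $n\ge1$ and $y\in\bbR$ if and only if \eqref{eq:star} holds.
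\end{theorem}

\begin{proof}
By Theorem~\ref{thm:criterion}, the interval property holds if and only if $\theta-\psi'(\theta)\in A(\theta)$ for all $\theta$ and $\alpha$.
The set $A(\theta)$ is an interval of positive length.
It is not $\bbR$, because a nonconstant convex function is unbounded above.

Suppose that $A(\theta)=(-\infty,\theta+b]$.
Then $M(\theta)\le c(\theta)\Phi(b)$, and Lemma~\ref{lem:grad} gives $\psi'(\theta)\ge\phi(b)/\Phi(b)$.
This exceeds $-b$, since $\phi(b)+b\Phi(b)=\bbE(b-Z)_+>0$.
The condition is therefore automatic, and the same holds for a right half-line.

Suppose that $A(\theta)=[l,u]$ is bounded.
Then $L_1(l,\theta)=L_1(u,\theta)$, that is,
\begin{equation}\label{eq:secant}
\theta=\frac{l+u}{2}+\frac{\log m(u)-\log m(l)}{u-l}.
\end{equation}
By Lemma~\ref{lem:grad}, the condition $\theta-\psi'(\theta)\in[l,u]$ is exactly \eqref{eq:star} for this pair $(l,u)$.

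Every pair $l<u$ arises in this way.
Define $\theta$ by \eqref{eq:secant} and put $\alpha=g_\theta(L_1(l,\theta))$.
Strict convexity of $K_{1,\theta}$ gives $\alpha\in(0,1)$ and $A(\theta)=[l,u]$.
\end{proof}

The two fractions on the left of \eqref{eq:star} are averages of the score $m'/m$ over $[l,u]$.
The first is weighted by $m$ and the second is uniform.
The regions are intervals exactly when these averages never differ by more than half the length of $[l,u]$.

\section{Sharp conditions on the posterior covariance}
\label{sec:variance}

By \eqref{eq:tweedie}, Theorem~2.11 of \citet{CKC2025} states, in the model \eqref{eq:model}, that all regions are convex if $V\preceq\Id$.
Section~\ref{sec:sufficient} gives a weaker condition for star-shaped regions.
Section~\ref{sec:optimal} shows that it is sharp, and that their condition is sharp for convexity when $d\ge2$.

\subsection{A sufficient condition beyond log-concavity}
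\label{sec:sufficient}

\begin{theorem}\label{thm:variance}
Let $d\ge1$ and $n\ge1$. If $V\preceq(n+1)\Id$, then $\Can(y)$ is star-shaped about $\pmean_n(y)$ for all $\alpha$ and $y$.
In particular, if $d=1$ and $V\le2$, the eVCS consists of intervals at every level.
\end{theorem}

\begin{proof}
Fix $y$ and write $\pmean=\pmean_n(y)$.
Let $D(\theta,z)=\log L_1(\theta+z,\theta)-\log L_n(y,\theta)$.
Then $\Can(y)=\{p\ge\alpha\}$, where $p(\theta)=\bbE\min\{1,e^{D(\theta,Z)}\}$.
Up to terms that do not involve $\theta$,
\begin{equation*}
D(\theta,z)=\log m(\theta+z)-\tfrac n2|y-\theta|^2 .
\end{equation*}
Its Hessian in $\theta$ is $V(\theta+z)-(n+1)\Id$, so $D(\cdot,z)$ is concave.
Also, $D(\pmean,z)\ge0$ for every $z$, by \eqref{eq:focal}.
If $\theta'$ lies on the segment from $\pmean$ to $\theta$, then $D(\theta',z)\ge\min\{0,D(\theta,z)\}$ for every $z$.
Hence $p(\theta')\ge p(\theta)$.
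\end{proof}

\begin{remark}
Pratt's region for one observation is $\{\theta:\Pr(D(\theta,Z)\ge0)\ge\alpha\}$, with $n=1$ in the definition of $D$.
The same proof shows that it is star-shaped about the posterior mean if $V\preceq2\Id$.
\end{remark}

\begin{corollary}\label{cor:examples}
The following hold for every $\alpha\in(0,1)$, with $d=1$ in (ii) and (iii).
\begin{itemize}
\item[(i)] If $\Pi$ has a density $\pi$ such that $\pi(\theta)\exp\{-n|\theta|^2/(2n+2)\}$ is log-concave, then $N_\alpha(\Pi)\le n$.
\item[(ii)] The eVCS consists of intervals under the Student-$t$ prior with $\nu$ degrees of freedom and scale $\tau$ if $\tau^2\ge(\nu+1)/(4\nu)$, and under the horseshoe prior \citep{Carvalho2010} with scale $1$.
\item[(iii)] Suppose that $\Pi$ has a density $\pi(\theta)\sim C|\theta|^{-\beta}e^{-\kappa|\theta|}$ as $|\theta|\to\infty$, with $C>0$ and $\beta,\kappa\ge0$. Then $N_\alpha(\Pi)$ is bounded by a finite constant that depends only on $\Pi$.
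\end{itemize}
\end{corollary}

The tail condition in (iii) is Assumption~4.2 of \citet{CKC2025}.
Every prior covered by their robustness theorem therefore gives intervals from some sample size on, whatever the data and the level.

\subsection{Optimality of the constants}
\label{sec:optimal}

\begin{theorem}[Connectedness]\label{thm:sharp}
Let $d\ge1$, $n\ge1$, $\alpha\in(0,1)$ and $v>n+1$.
There is a proper prior with $V\preceq v\Id$ for which $\Can(y)$ is disconnected for some $y$.
Its density is a decreasing function of $|\theta|$ and has polynomial tails.
\end{theorem}

\begin{theorem}[Convexity]\label{thm:convex}
Let $d\ge2$, $n\ge1$ and $v>1$.
For every sufficiently small $\alpha$, there is a compactly supported prior with $V\preceq v\Id$ for which $\Can(0)$ is not convex.
\end{theorem}

Each additional observation thus raises the best constant for connectedness by one.
For convexity at all levels and $d\ge2$, the best constant is $1$ at every sample size.

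\section{Disconnected eVCSs under heavy-tailed and unimodal priors}
\label{sec:unimodal}

In this section $d=1$.
Section~\ref{sec:small} determines $N_\alpha$ asymptotically for polynomial tails at small scales.
Section~\ref{sec:shapes} constructs regions with many components, and Section~\ref{sec:sketch} explains the rate found in Section~\ref{sec:small}.

\subsection{Polynomial tails at small scales}
\label{sec:small}

\begin{assumption}\label{ass:tail}
The prior $\Pi_\tau$ has density $\tau^{-1}\pi(\theta/\tau)$, where $\pi$ is a fixed probability density with $\pi(\theta)\sim C|\theta|^{-\beta}$ as $|\theta|\to\infty$, for some $C>0$ and $\beta>1$.
\end{assumption}

The horseshoe prior has $\beta=2$, and the Student-$t$ prior has $\beta=\nu+1$.

\begin{theorem}\label{thm:time}
Under Assumption~\ref{ass:tail}, for every fixed $\alpha\in(0,1)$,
\begin{equation*}
N_\alpha(\Pi_\tau)\sim(\beta-1)\,\frac{\log(1/\tau)}{\log\log(1/\tau)}\qquad\text{as }\tau\to0 .
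\end{equation*}
\end{theorem}

The natural unit of length for these priors is
\begin{equation}\label{eq:R}
R=\sqrt{2(\beta-1)\log(1/\tau)} .
\end{equation}
For the horseshoe, this is the known threshold beyond which an observation escapes shrinkage \citep{vanderPas2014}.
At a fixed sample size, the gaps can be of order $R$.

\begin{proposition}\label{prop:limit}
Under Assumption~\ref{ass:tail}, fix $\alpha$, $n$ and $y\in(1,\sqrt{1+1/n})$.
If $y_\tau\to y$ as $\tau\to0$, then
\begin{equation*}
R^{-1}\Can(Ry_\tau)\to\left[\frac{ny-\sqrt{n+1-ny^2}}{n+1},\ \frac{ny+\sqrt{n+1-ny^2}}{n+1}\right]\cup\{y\}.
\end{equation*}
The limiting interval lies strictly below $1$.
\end{proposition}

In particular, if $\theta_*=Ry$, the region at sample size $n$ is disconnected with probability tending to one.
The Hausdorff distance between the region and any interval is then at least of order $R$.

To avoid a grid search, \citet[Appendix~C.2]{CKC2025} approximate a region by locating one boundary point on each side of the posterior mean.
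This is exact for intervals, and hence for $n\ge N_\alpha(\Pi)$.
At smaller sample sizes it may return only the component that contains the posterior mean.
That component need not be a valid confidence set.

\begin{proposition}\label{prop:prune}
Under Assumption~\ref{ass:tail}, fix $\alpha\in(0,1)$, and let $C^\circ(y)$ be the connected component of $C_{\alpha,1}(y)$ that contains $\pmean_1(y)$. Then
\begin{equation*}
\limsup_{\tau\to0}\ \inf_{\theta\in\bbR}\ \Pr\{\theta\in C^\circ(\theta+Z)\}<1-\alpha .
\end{equation*}
\end{proposition}

\subsection{Regions with many components}
\label{sec:shapes}

\begin{theorem}\label{thm:shapes}
Fix $\alpha\in(0,1)$ and $n\ge1$.
Let $E\subset(0,\infty)$ be a finite union of compact intervals of positive length.
There are proper priors $\Pi_R$ under which
\begin{equation*}
R^{-1}\Can(0)\to\{0\}\cup E\qquad\text{as }R\to\infty .
\end{equation*}
Each has a unimodal density that is symmetric about its mode and has tails asymptotic to a multiple of $\theta^{-2}$.
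\end{theorem}

Symmetry, unimodality and polynomial tails together therefore bound neither the number of components nor the ratio of a region's diameter to its volume.

\subsection{Sketch of the proof of Theorem~\ref{thm:time}}
\label{sec:sketch}

By Theorem~\ref{thm:criterion}, $N_\alpha(\Pi_\tau)\le n$ if and only if
\begin{equation}\label{eq:Q}
Q(\theta):=\sqrt{\frac{2\pi}{n}}\;\frac{e^{G^2/(2n)}\,m_n(\theta-G/n)}{c(\theta)}\le1
\quad\text{for all }\theta,\qquad G=\psi'(\theta).
\end{equation}
Near $s=R$, the marginal $m(s)$ is approximately $\phi(s)$ plus a flat part of height of order $\eta_0=e^{-R^2/2}(1+R)^{-\beta}$.
The slope $|G|$ is at most about $R$.
It reaches this value when the Gaussian part dominates $M(\theta)$, which requires $c(\theta)$ to be somewhat larger than $R\eta_0$.
At such a point, $Q(\theta)$ is roughly $e^{R^2/(2n)}/(R\sqrt n)$.
This crosses $1$ at $n\sim R^2/(4\log R)$, which is the stated rate.
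Appendix~\ref{app:unimodal} proves these estimates and shows that no other $\theta$ changes the rate.

\section{Discussion}
\label{sec:discussion}

For a scalar Gaussian mean, the interval property can be checked without computing the calibration function.
Inequality \eqref{eq:star} decides it for all levels and sample sizes together.
If the inequality fails, the regions are still intervals whenever $n\ge\sup_sV(s)-1$.
Beyond that sample size, two root searches from the posterior mean recover a bounded region exactly.
In higher dimensions, one search along each ray does the same.

The results of Section~\ref{sec:small} are asymptotic.
They give no numerical scale below which the horseshoe produces gaps, and they do not conflict with the experiments of \citet{CKC2025} at scales $0.1$ and $1$.
For $d\ge2$, Theorem~\ref{thm:criterion} characterises star-shapedness about the posterior mean; we have not characterised connectedness or convexity.
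Theorem~\ref{thm:convex} needs $\alpha$ to be small, so the best constant for convexity at a fixed level remains open.
Finally, the proof of Theorem~\ref{thm:variance} uses both the location structure and the exponential-family structure of the Gaussian model. Other likelihoods will need a different argument.

\appendix

\section{Proofs}

\subsection{Proofs of Section~\ref{sec:criterion}}

\paragraph{Proof of Lemma~\ref{lem:grad}.}
Write $g_\theta(e^\lambda)=\int\min\{\phi(s-\theta),e^{-\lambda}m(s)\}\,ds$.
For $\theta$ in a ball $B$, the integrand is Lipschitz in $(\theta,\lambda)$ with constant at most $\sup_{\theta\in B}(1+|s-\theta|)\phi(s-\theta)$, which is integrable.
It is continuously differentiable near $(\theta,\lambda)$ unless $L_1(s,\theta)=e^\lambda$.
The exceptional $s$ form a null set, since $K_{1,\theta}$ is analytic and not constant.
By dominated convergence, $g_\theta(e^\lambda)$ is continuously differentiable. At $\lambda=\psi(\theta)$,
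\begin{equation*}
\partial_\lambda g=-\frac{M(\theta)}{c(\theta)},
\qquad
\nabla_\theta g=\int_{A(\theta)^c}(s-\theta)\phi(s-\theta)\,ds=-\int_{A(\theta)}(s-\theta)\phi(s-\theta)\,ds .
\end{equation*}
By \eqref{eq:budget}, $A(\theta)$ has positive measure, so $M(\theta)>0$.
The implicit function theorem gives the first claim.
If $A(\theta)=[l,u]$, the formula becomes $\psi'(\theta)=c(\theta)\{\phi(u-\theta)-\phi(l-\theta)\}/M(\theta)$, and $m(s)=c(\theta)\phi(s-\theta)$ at both endpoints. \qed

\subsection{Proofs of Section~\ref{sec:variance}}

\subsubsection{Proof of Corollary~\ref{cor:examples}}

Part (i) follows from Proposition~\ref{prop:BL}, with $a=n/(n+1)$, and Theorem~\ref{thm:variance}.
For the Student-$t$ prior,
\begin{equation*}
(\log\pi)''(\theta)=(\nu+1)\frac{\theta^2-\nu\tau^2}{(\theta^2+\nu\tau^2)^2}\le\frac{\nu+1}{8\nu\tau^2}\le\frac12,
\end{equation*}
so (i) applies with $n=1$.

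Under the unit-scale horseshoe prior, $Y_1\mid k\sim\mathcal N(0,1/k)$ with $k\sim\mathrm{Beta}(\frac12,\frac12)$.
Put $x=s^2/2$. Then $m(s)\propto\int_0^1e^{-xk}(1-k)^{-1/2}dk$.
Let $\mu_1,\mu_2$ be the first two moments of $k$ under the density proportional to this integrand.
Integrating the derivative of $k(1-k)^{1/2}e^{-xk}$ over $[0,1]$ gives $x\mu_2=(x+\frac32)\mu_1-1$. Hence
\begin{equation*}
V(s)-1=(\log m)''(s)=-\mu_1+2x(\mu_2-\mu_1^2)=2(1-\mu_1)(x\mu_1-1).
\end{equation*}
To obtain $V\le2$, it suffices to show that $x\mu_1\le\frac32$.
After the substitution $k=1-t^2$, this follows from
\begin{equation*}
\int_0^1\Bigl\{\frac32-x(1-t^2)\Bigr\}e^{xt^2}dt
=\sum_{j\ge0}\frac{2j-3}{2(4j^2-1)}\frac{x^j}{j!}
\ge\frac32-\frac x6+\frac{x^2}{60}>0 .
\end{equation*}

For (iii), completing the square gives, for any scalar prior,
\begin{equation}\label{eq:mgf}
\bbE\bigl[e^{\pm(\vartheta-s)}\mid Y_1=s\bigr]=e^{1/2}\,\frac{m(s\pm1)}{m(s)} .
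\end{equation}
Under the tail condition, $m(s)$ is asymptotic to a multiple of $|s|^{-\beta}e^{-\kappa|s|}$ \citep[Proposition~A.1]{CKC2025}.
As $m$ is continuous and positive, \eqref{eq:mgf} is bounded in $s$.
Since $t^2\le e^t+e^{-t}$, the variance $V$ is bounded, and Theorem~\ref{thm:variance} applies. \qed

\subsubsection{A scaling limit}

The examples rely on the following lemma.

\begin{lemma}\label{lem:scaling}
Fix $n$, and let $\Pi_R$ be finite priors with $\log\Pi_R(\bbR^d)=O(R^2)$ as $R\to\infty$.
Suppose that their marginals satisfy $R^{-2}\log m_k(Rx)\to-J_k(x)\in\bbR$ for all $x$ and $k\in\{1,n\}$.
Either let $\alpha$ be fixed and put $r=0$, or let $\alpha=e^{-R^2/2}$ and put $r=1$.
Let $y_R\to y$. Then:
\begin{itemize}
\item[(i)] $R^{-2}\{\log L_n(Ry_R,Rx)-\psi(Rx)\}$ converges, locally uniformly in $x$, to the continuous function
\begin{equation*}
f_y(x)=\frac n2|y-x|^2-J_n(y)+\min_{|z|\le r}J_1(x+z)-\frac r2 ;
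\end{equation*}
\item[(ii)] the sets $R^{-1}\Can(Ry_R)$ lie in a fixed ball for large $R$;
\item[(iii)] if $J_n$ is constant near $y$, then $R^{-1}\pmean_n(Ry_R)\to y$.
\end{itemize}
\end{lemma}

\begin{proof}
The function $x\mapsto R^{-2}\log m_k(Rx)+k|x|^2/2$ is convex, with gradient $k\pmean_k(Rx)/R$.
By Proposition~\ref{prop:convexconv}, the assumed convergence is locally uniform, $J_k$ is continuous, and (iii) holds.
By \eqref{eq:g}, $c(\theta)\le\Pi_R(\bbR^d)/\alpha$.
Hence $\theta\in\Can(Ry_R)$ implies $|Ry_R-\theta|^2=O(R^2)$, which is (ii).

For (i), let $x_R\to x$, $\theta=Rx_R$ and $\ell=r/2-\min_{|z|\le r}J_1(x+z)$.
We must show that $R^{-2}\psi(\theta)\to\ell$.
Fix $\epsilon>0$ and put $c_\pm=e^{R^2(\ell\pm\epsilon)}$.
It is enough to prove that $g_\theta(c_+)<\alpha<g_\theta(c_-)$ for large $R$.

If $r=0$, then $R^{-2}\log L_1(\theta+z,\theta)\to\ell$ for each $z$.
Dominated convergence gives $g_\theta(c_+)\to0$ and $g_\theta(c_-)\to1$.

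If $r=1$, then for $\delta>0$ small enough, by continuity of $J_1$,
\begin{equation*}
g_\theta(c_+)\le\Pr\{|Z|>(1+\delta)R\}+\frac1{c_+}\int_{|z|\le(1+\delta)R}m(\theta+z)\,dz=o(e^{-R^2/2}).
\end{equation*}
Next, choose $z_0$ with $|z_0|<1$ and $J_1(x+z_0)<\min_{|z|\le1}J_1(x+z)+\epsilon$.
On the unit ball about $Rz_0$, both $\phi(z)/\alpha$ and $m(\theta+z)/(\alpha c_-)$ tend uniformly to infinity.
By \eqref{eq:g}, $g_\theta(c_-)/\alpha\to\infty$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:sharp}}

Choose $a$ with $n/(n+1)<a<1-1/v$, and let $\Pi_R$ have density
\begin{equation*}
\pi_R(\theta)=\exp\Bigl\{\frac a2(R-|\theta|)_+^2\Bigr\}\Bigl(1+\frac{|\theta|^2}{R^2}\Bigr)^{-d}.
\end{equation*}
The function $t\mapsto(R-t)_+^2-t^2$ is concave and decreasing on $[0,\infty)$.
Hence $(R-|\theta|)_+^2-|\theta|^2$ is concave in $\theta$.
The logarithm of the second factor has Hessian $O(R^{-2})$, uniformly in $\theta$.
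By Proposition~\ref{prop:BL}, $V\preceq v\Id$ for large $R$.

Laplace's method shows that Lemma~\ref{lem:scaling} applies, with $r=0$ and
\begin{equation*}
J_k(x)=\min_{t\in\bbR^d}\Bigl\{\frac k2|x-t|^2-\frac a2(1-|t|)_+^2\Bigr\}.
\end{equation*}
If $|x|\ge1$, then $|x-t|\ge(1-|t|)_+$, and so $J_k(x)=0$.
Let $\omega$ be a unit vector. Taking $t=0$ gives $J_1(a\omega)\le-a(1-a)/2$.
Since $n(1-a)<a$, we can choose $\delta>0$ with $n(1-a+\delta)^2<a(1-a)$.
For $y=(1+\delta)\omega$, we obtain
\begin{equation*}
f_y(a\omega)<0,\qquad f_y(x)\ge n\delta^2/2\quad\text{whenever }|x|=1 .
\end{equation*}
For large $R$, the region $\Can(Ry)$ therefore misses the sphere of radius $R$ and contains $Ra\omega$, which lies inside that sphere.
It also contains $\pmean_n(Ry)$, which lies outside by Lemma~\ref{lem:scaling}(iii). \qed

\subsubsection{Proof of Theorem~\ref{thm:convex}}

Choose $0<a<\min\{1/2,1-1/v\}$, and put $b=a/(1-a)<1$.
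Write $\alpha=e^{-R^2/2}$, and let $\Pi_R$ have density $e^{a\theta_1^2/2}$ on $[-6R,6R]^d$.
By Proposition~\ref{prop:BL}, $V\preceq v\Id$.
Lemma~\ref{lem:scaling} applies with $r=1$ and
\begin{equation*}
J_k(x)=\min_{t\in[-6,6]^d}\Bigl\{\frac k2|x-t|^2-\frac a2t_1^2\Bigr\}.
\end{equation*}
Here $J_n(0)=0$, and $J_1(x)=-bx_1^2/2$ on $[-3,3]^d$. Thus
\begin{equation*}
2f_0(x)=n|x|^2-b(|x_1|+1)^2-1\qquad\text{for }|x|\le2 .
\end{equation*}
Let $x^\pm=(\pm\delta,w,0,\dots,0)$, where $nw^2=1+b+b\delta$.
For small $\delta>0$, we have $|x^\pm|\le2$ and $2f_0(x^\pm)=(n-b)\delta^2-b\delta<0$.
At the midpoint of $x^+$ and $x^-$, we have $2f_0=b\delta>0$.
For large $R$, the region $\Can(0)$ contains $Rx^+$ and $Rx^-$ but not their midpoint. \qed

\subsection{Proofs of Section~\ref{sec:unimodal}}
\label{app:unimodal}

\subsubsection{Proof of Theorem~\ref{thm:time}}

Let $R$ be as in \eqref{eq:R}, and put $\eta(s)=e^{-R^2/2}(1+|s|)^{-\beta}$ and $\eta_0=\eta(R)$.
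All statements are for $\tau$ small enough.
Implicit constants may depend on $\pi$, $\alpha$ and the fixed numbers $\gamma,\delta,\xi$ below, but not on $\tau$, $n$, $s$ or $\theta$.

\paragraph{Preliminary results.}

\begin{lemma}\label{lem:marginal}
Fix $\delta>0$. For all $n\ge1$,
\begin{align}
m(s)&\gtrsim\eta(s)+\phi(|s|+1), && s\in\bbR,\label{eq:E1}\\
m_n(s)&\gtrsim\eta(s), && |s|\ge2,\label{eq:E2}\\
m_n(s)&\lesssim\eta(s)+\sqrt n\,e^{-ns^2/8}, && |s|\ge\delta/2.\label{eq:E3}
\end{align}
Moreover, uniformly for $s\in[R/4,3R]$,
\begin{equation}\label{eq:E4}
(1-o(1))\phi(s)\le m(s)\le(1+o(1))\phi(s)+O(\eta_0).
\end{equation}
\end{lemma}

\begin{proof}
We have $\tau^{\beta-1}=e^{-R^2/2}$ and $R^{-2}/\tau\to\infty$.
So the prior density is $\asymp e^{-R^2/2}|\vartheta|^{-\beta}$ on $\{|\vartheta|\ge R^{-2}\}$, and this set has prior mass $o(1)$.
For \eqref{eq:E1} with $s\ge0$, integrate over $[s+1,s+2]$ and over $[-1,1]$; the case $s<0$ is symmetric.
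For \eqref{eq:E2}, integrate over $[s-1,s+1]$.
For \eqref{eq:E3}, bound the prior density on $\{|\vartheta|\ge|s|/2\}$ and the Gaussian kernel on the complement.

For \eqref{eq:E4}, the set $\{|\vartheta|\le R^{-2}\}$ contributes $(1+o(1))\phi(s)$, and $\{|\vartheta-s|\le R/8\}$ contributes $O(\eta_0)$.
The rest contributes $O(e^{-R^2/2}R^{2\beta}e^{-R^2/128})=o(\eta_0)$.
\end{proof}

The support of the prior is unbounded in both directions, so each $A(\theta)$ is a bounded interval.
Define $\rho$ by $\Pr(|Z|>\rho)=\min\{\alpha,1-\alpha\}/2$.
By \eqref{eq:budget},
\begin{equation}\label{eq:length}
A(\theta)\cap[\theta-\rho,\theta+\rho]\ \text{ has length at least }(1-\alpha)/2 .
\end{equation}

\begin{lemma}\label{lem:threshold}
We have $\sup_\theta|\psi'(\theta)|\le(1+o(1))R$. For all $\theta$,
\begin{equation}\label{eq:E5}
(1+|\psi'(\theta)|)\min_{|z|\le\rho}m(\theta+z)\lesssim c(\theta)\lesssim\max_{|z|\le\rho}m(\theta+z).
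\end{equation}
\end{lemma}

\begin{proof}
Equation \eqref{eq:budget} gives $M(\theta)\le c(\theta)$.
Since $m\le c(\theta)$ on $A(\theta)$, Lemma~\ref{lem:grad} gives $|\psi'(\theta)|M(\theta)\le c(\theta)$.
With \eqref{eq:length}, these prove the lower bound in \eqref{eq:E5}.
The upper bound follows from \eqref{eq:g}, which gives $\alpha\le\alpha/2+2\rho\max_{|z|\le\rho}m(\theta+z)/c(\theta)$.

By Lemma~\ref{lem:grad}, $\psi'(\theta)$ is an average of $m'(s)/m(s)=\bbE[\vartheta-s\mid Y_1=s]$.
It remains to bound this score.
For $|s|\le4R$, Jensen's inequality and \eqref{eq:E1} give
\begin{equation*}
\Bigl(\frac{m'(s)}{m(s)}\Bigr)^2\le2\log\bbE\bigl[e^{(\vartheta-s)^2/2}\mid Y_1=s\bigr]=2\log\frac{\phi(0)}{m(s)}\le R^2+O(\log R).
\end{equation*}
The same bound on the score in terms of $m(s)$ appears in \citet[Appendix~A.4]{CKC2025}.
For $|s|\ge3R$, we have $e^{-s^2/8}\le e^{-R^2/2}e^{-5s^2/72}\lesssim\eta(s)$, so $m(s)\asymp\eta(s)$ by \eqref{eq:E1} and \eqref{eq:E3}.
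Jensen's inequality applied to \eqref{eq:mgf} then gives $|m'/m|\lesssim1$ for $|s|\ge4R$.
\end{proof}

\begin{lemma}\label{lem:point}
Fix $\xi>0$.
There is $\theta_\tau\in[R/2,2R]$ with $c(\theta_\tau)=R^{1+\xi}\eta_0$.
Writing $A(\theta_\tau)=[l,u]$, we have
\begin{equation*}
l\ge(1-o(1))R,\qquad \phi(l)\lesssim c(\theta_\tau),\qquad \Phi(l-\theta_\tau)\to\alpha,\qquad \psi'(\theta_\tau)\sim-R .
\end{equation*}
\end{lemma}

\begin{proof}
By \eqref{eq:E4} and \eqref{eq:E5}, $c(R/2)\gtrsim\phi(R/2+\rho)$ and $c(2R)\lesssim\eta_0$.
So $\theta=\theta_\tau$ exists by continuity.
Write $c=c(\theta)$ and $M=M(\theta)$.

For $s\in[l,u]$, we have $\eta(s)\lesssim m(s)\le c\,\phi(s-\theta)$.
This gives $e^{(s-\theta)^2/2}\lesssim R^{1+\xi}(1+|s-\theta|)^\beta$, and so $|s-\theta|\lesssim\sqrt{\log R}$.
In particular, \eqref{eq:E4} applies on $[l,u]$.
It gives $\phi(l)\lesssim m(l)\le c$, and hence $l\ge(1-o(1))R$.
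Since $1-\Phi(l)\le\phi(l)/l$,
\begin{equation}\label{eq:M}
M\le(1+o(1))\frac{\phi(l)}{l}+O\bigl(\eta_0\sqrt{\log R}\bigr)\le(1+o(1))\frac{m(l)}{R}+o\Bigl(\frac cR\Bigr).
\end{equation}
In particular, $M/c\to0$.

By \eqref{eq:length}, $u-l\gtrsim1$, so $\phi(u)\le\phi(l)e^{-l(u-l)}=o(c)$.
Therefore $\phi(u-\theta)=m(u)/c\to0$.
As $u\ge\theta-\rho$, it follows that $u-\theta\to+\infty$.
Now \eqref{eq:budget} gives $\Phi(l-\theta)\to\alpha$.
Hence $m(l)=c\,\phi(l-\theta)\asymp c$.
By \eqref{eq:M}, $-\psi'(\theta)=\{m(l)-m(u)\}/M\ge(1-o(1))R$.
Lemma~\ref{lem:threshold} gives the matching upper bound.
\end{proof}

\paragraph{Plan of the proof.}
The theorem is equivalent to $N_\alpha(\Pi_\tau)\sim R^2/(4\log R)$.
Fix $\gamma>0$, let $n=\lceil R^2/(\gamma\log R)\rceil$, and define $Q$ and $G$ by \eqref{eq:Q}.
By Theorem~\ref{thm:criterion}, it suffices to prove two claims for small $\tau$:
\begin{enumerate}
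\item if $\gamma>4$, then $Q(\theta)>1$ for some $\theta$;
\item if $\gamma<4$, then $Q(\theta)\le1$ for all $\theta$.
\end{enumerate}
Note that $\sqrt n=R^{1+o(1)}$.
By Lemma~\ref{lem:threshold}, $G/n\to0$ and $e^{G^2/(2n)}\le R^{\gamma/2+o(1)}$, uniformly in $\theta$.

\paragraph{Proof of step 1.}
Apply Lemma~\ref{lem:point} with $0<\xi<\gamma/2-2$.
At $\theta_\tau$, we have $e^{G^2/(2n)}=R^{\gamma/2+o(1)}$, and \eqref{eq:E2} gives $m_n(\theta_\tau-G/n)\gtrsim\eta_0$.
Hence $Q(\theta_\tau)\ge R^{\gamma/2-2-\xi+o(1)}\to\infty$.

\paragraph{Proof of step 2.}
As $\tau\to0$, we have $m\to\phi$ in $L^1$.
So there is $\delta>0$ such that $\int\min\{\phi(s-\theta),m(s)\}\,ds>\sqrt\alpha$ for $|\theta|\le\delta$ and small $\tau$.
For these $\theta$, \eqref{eq:g} gives $g_\theta(\alpha^{-1/2})>\alpha$, and so $c(\theta)>\alpha^{-1/2}$.
Also $|G|\lesssim1$, by \eqref{eq:E1}, \eqref{eq:E5} and $m\le1$.
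Since $m_n\le\sqrt{n/(2\pi)}$,
\begin{equation*}
Q(\theta)\le\sqrt\alpha\,e^{G^2/(2n)}=\sqrt\alpha+o(1)\qquad\text{uniformly for }|\theta|\le\delta .
\end{equation*}

Now let $|\theta|>\delta$.
Then $|\theta-G/n|\ge|\theta|/2$ and $\eta(\theta-G/n)\asymp\eta(\theta)$.
By \eqref{eq:E1} and \eqref{eq:E5}, $c(\theta)\gtrsim(1+|G|)\eta(\theta)+\phi(|\theta|+\rho+1)$.
With \eqref{eq:E3}, this gives
\begin{equation*}
Q(\theta)\lesssim\frac{e^{G^2/(2n)}}{\sqrt n\,(1+|G|)}+R^2\exp\Bigl\{-\frac{n\theta^2}{32}+\frac{(|\theta|+\rho+1)^2}{2}\Bigr\}.
\end{equation*}
The second term tends to zero uniformly, because $|\theta|>\delta$ and $n/\log R\to\infty$.
The logarithm of the first term is convex in $|G|\in[0,(1+o(1))R]$, and so is largest at an endpoint.
That term is therefore at most $\max\{n^{-1/2},R^{\gamma/2-2+o(1)}\}$, which tends to zero. \qed

\subsubsection{Proof of Proposition~\ref{prop:limit}}

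Fix $k$, and split the integral defining $m_k(s)$ at $|\vartheta|=1$.
As in Lemma~\ref{lem:marginal}, with constants that now depend on $k$,
\begin{equation*}
\eta(s)+e^{-k(|s|+1)^2/2}\lesssim m_k(s)\lesssim e^{-R^2/2}+e^{-k(|s|-1)_+^2/2}.
\end{equation*}
So Lemma~\ref{lem:scaling} applies with $r=0$ and $J_k(x)=\min\{kx^2,1\}/2$.
For $y>1$,
\begin{equation*}
2f_y(x)=\min\{n(y-x)^2+x^2-1,\ n(y-x)^2\}.
\end{equation*}
The stated interval is the set on which the first quadratic is nonpositive.
It lies below $1$, since that quadratic is positive for $x\ge1$.
Thus $f_y$ is negative in the interior of the interval, and positive outside the union of the interval and $\{y\}$.
By Lemma~\ref{lem:scaling}(i) and (ii), the rescaled region eventually contains any compact subset of that interior and lies in any neighbourhood of that union.
It also contains $R^{-1}\pmean_n(Ry_\tau)$, which tends to $y$ by Lemma~\ref{lem:scaling}(iii). \qed

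\subsubsection{Proof of Proposition~\ref{prop:prune}}

Take $\theta=\theta_\tau$ and $[l,u]$ from Lemma~\ref{lem:point}, with $\xi=1$.
Then $\phi(l+1)\le\phi(l)e^{-l}=o(\eta_0)$.
By \eqref{eq:E1} and \eqref{eq:E4}, $m\asymp\eta_0$ on $[l+1,3R]$.
Put $\theta'=\theta+2\rho+1$.
Since $l\le\theta+\rho$ by \eqref{eq:length}, the bound \eqref{eq:E5} gives $c(\theta')\lesssim\eta_0$.
For $s\in[\theta'+1,3R-1]$, it follows that
\begin{equation*}
\frac{L_1(s,\theta')}{c(\theta')}\gtrsim e^{(s-\theta')^2/2},\qquad|\pmean_1(s)-s|\lesssim1,
\end{equation*}
where the second bound uses \eqref{eq:mgf} and Jensen's inequality.
So there is a constant $B\ge1$, independent of $\tau$, with the following property for small $\tau$:
if $s\in[\theta'+B,\theta'+B+1]$, then $\theta<\theta'<\pmean_1(s)$ and $\theta'\notin C_{\alpha,1}(s)$.
For such $s$, we have $\theta\notin C^\circ(s)$.

The probability that $\theta+Z$ falls in this interval is a positive constant.
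On the disjoint event $\{\theta+Z<l\}$, we also have $\theta\notin C^\circ(\theta+Z)$, and the probability of that event tends to $\alpha$. \qed

\subsubsection{Proof of Theorem~\ref{thm:shapes}}

Write $E=\bigcup_jE_j$, with $E_j=[x_j-w_j,x_j+w_j]$ and $0<w_j<x_j$. Put
\begin{equation*}
t_j=(n+1)x_j,\qquad h_j=\frac{n+1}{2}(w_j^2+nx_j^2).
\end{equation*}
Fix $T>\max_jt_j$, let $B_j=[t_j,2T-t_j]$, and define the density of $\Pi_R$ by
\begin{equation*}
\pi_R(Rx)=\frac1{1+(x-T)^2}+\sum_je^{R^2h_j}\,\mathbf 1_{B_j}(x).
\end{equation*}
It is symmetric and unimodal about $RT$, and has the stated tails.
By Laplace's method, Lemma~\ref{lem:scaling} applies with $r=0$ and
\begin{equation*}
J_k(x)=\min\Bigl\{0,\ \min_j\Bigl(\frac k2\operatorname{dist}(x,B_j)^2-h_j\Bigr)\Bigr\}.
\end{equation*}
We have $nt_j^2/2-h_j=(n+1)(n^2x_j^2-w_j^2)/2>0$.
Hence $J_n$ vanishes near $0$, and $R^{-1}\pmean_n(0)\to0$. Moreover,
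\begin{equation*}
f_0(x)=\min\Bigl\{\frac{nx^2}2,\ \min_jq_j(x)\Bigr\},\qquad
q_j(x)=\frac{nx^2+\operatorname{dist}(x,B_j)^2}{2}-h_j .
\end{equation*}
The function $q_j$ is convex, and equals $(n+1)\{(x-x_j)^2-w_j^2\}/2$ for $x\le t_j$.
Since $x_j+w_j<t_j$, it is negative in the interior of $E_j$ and positive outside $E_j$.
Thus $f_0$ is negative on a dense subset of $E$ and positive outside $\{0\}\cup E$.
The convergence follows from Lemma~\ref{lem:scaling}, as in the proof of Proposition~\ref{prop:limit}. \qed

\section{Background material on convexity}

The first result is a form of the Brascamp--Lieb inequality \citep[Theorems~4.1 and~5.1]{BrascampLieb1976}.

\begin{proposition}\label{prop:BL}
A probability density on $\bbR^d$ proportional to $h(\theta)e^{-b|\theta|^2/2}$, with $h$ log-concave and $b>0$, has covariance at most $b^{-1}\Id$.
In particular, if a prior has density $\pi$ and $\pi(\theta)e^{-a|\theta|^2/2}$ is log-concave for some $a<1$, then $V\preceq(1-a)^{-1}\Id$.
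\end{proposition}

The second statement is the first one applied to the posterior, with $b=1-a$.

\begin{proposition}[{\citealp[Theorems~10.8 and~25.7]{Rockafellar1970}}]\label{prop:convexconv}
Suppose that finite convex functions on an open convex subset of $\bbR^d$ converge pointwise to a finite limit.
Then the limit is convex, and the convergence is uniform on compact subsets.
If the functions and the limit are differentiable, the gradients also converge uniformly on compact subsets.
\end{proposition}

\end{document}
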